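# Anomalies and Closed Forms of Entanglement Statistics over Bures-Hall Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first three cumulants of von Neumann entropy over the Bures-Hall ensemble have closed forms: they are polynomials in polygamma functions with coefficients rational in the dimensions. Their derivations produce many finite sums, called anomalies, that eventually cancel. We show that this cancellation singles out von Neumann entropy among polynomials, with constant coefficients, in the modular moments $\operatorname{tr}\rho(-\ln\rho)^p$. Over both the Bures-Hall and Hilbert-Schmidt ensembles, the average of such a polynomial is transcendental over closed forms unless it is a polynomial in the entropy alone. In particular, no moment of entanglement capacity has a closed form. We also determine the algebraic relations among anomalies of every order. For sufficiently large subsystem dimension, each anomaly is a unique polynomial in explicit nested sums, which are algebraically independent over closed forms with linear arguments. Nested sums with four types of denominator suffice for every joint cumulant of the statistics $\sum_i x_i^k\ln^p x_i$, with integers $k,p\ge0$, over the unconstrained Bures-Hall ensemble.

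## 1 Introduction

We ask which entanglement statistics of random bipartite states admit exact formulas without summations. Let the subsystems have dimensions $m\le n$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of the reduced density matrix $\rho$. Their density in the Bures-Hall ensemble is proportional to

$$
\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\alpha},\qquad \alpha=n-m-\frac12. \tag{1}
$$

The Hilbert-Schmidt ensemble is obtained by omitting the denominators and taking $\alpha=n-m$.

Each ensemble has an unconstrained version, with eigenvalues $x_i>0$ and with $\prod_i e^{-x_i}$ in place of the delta function. Its trace $\theta=\sum_i x_i$ is independent of $\lambda=x/\theta$ and is gamma distributed with shape

$$
d=mn-\frac{m^2}{2}\quad\text{(Bures-Hall)},\qquad d=mn\quad\text{(Hilbert-Schmidt)}.
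$$

The modular moments of $\rho$ are

$$
K_p=\sum_{i=1}^m\lambda_i(-\ln\lambda_i)^p,\qquad p=1,2,\dots .
$$

The von Neumann entropy is $S=K_1$, and the entanglement capacity is $K_2-K_1^2$.

Write $\psi_j=(\ln\Gamma)^{(j+1)}$. The mean entropy over (1) is $\psi_0(d+1)-\psi_0(n+\frac12)$ [17, 18]. The variance [19] and the third cumulant, found by Wei, Huang and Wei [21], are similar polygamma expressions. Over the Hilbert-Schmidt ensemble, such expressions exist for all cumulants of $S$ [11]. Recurrences for Bures-Hall spectral moments appear in [12, 22]. In contrast, the formulas for average capacity in [15, 20] still contain sums.

The calculation in [21] passes through eighteen families of sums called anomalies. It reduces them to the four families

$$
\begin{aligned}
\Omega_4^{(b,c)}&=\sum_{k=1}^m\frac{\psi_0^2(k+b)}{k+c},&
\Omega_5^{(b,c)}&=\sum_{k=1}^m\frac{\psi_1(k+b)}{k+c},\\
\Omega_6^{(b,c)}&=\sum_{k=1}^m\frac{\psi_0(k+b)}{k+c},&
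\Omega_{10}^{(a)}&=\sum_{k=1}^m\frac{\psi_0^2(a+1-k)}{k},
\end{aligned}
$$

which then cancel. The authors point out that systematic cancellation requires knowing all relations among anomalies. To our knowledge, that literature contains no proof that an anomaly, or an entanglement average, cannot be simplified.

We prove that cancellation fails for every polynomial in the modular moments that is not a polynomial in $S$. We also give a canonical form that accounts for all relations among anomalies, and show that it applies to Bures-Hall cumulants of every order.

Several tools come from earlier work. The independence argument for nested sums belongs to difference algebra [13, 1]. Reductions to nested sums by shifting indices are used in perturbative field theory [14, 2], and appear as re-summation in [10, 21]. The linearized B-Toda equation was applied to Bures-Hall averages in [12]; we use the nonlinear equation. A dilogarithm is already visible in the large-dimensional Hilbert-Schmidt capacity [15].

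Section 2 states the results and Section 3 proves them. Two summation identities are derived in Appendix A.

## 2 Main Results and Relations among Anomalies

### 2.1 Closed forms single out von Neumann entropy

A *closed form* is a polynomial, with coefficients in $\mathbb C(m,n)$, in finitely many functions $\psi_j(P(m,n))$. Here each $P$ is a nonconstant real polynomial whose top-degree homogeneous part is positive for $0<m<n$. We regard closed forms as meromorphic functions of $(m,n)$. The class contains all the entropy cumulant formulas cited above.

**Proposition 1.** *Let $\Phi_1,\dots,\Phi_r$ be polynomials with constant coefficients in $K_1,K_2,\dots$. Suppose that $K_1,\Phi_1,\dots,\Phi_r$ are algebraically independent as polynomials. Then, over either ensemble, the averages $\mathbb E[\Phi_1],\dots,\mathbb E[\Phi_r]$ are algebraically independent over closed forms.*

*Precisely, no nonzero polynomial with closed-form coefficients vanishes at these averages for all integer pairs $(m,n)$, with $m$ and $n-m$ sufficiently large, at which its coefficients are defined.*

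The proof is in Section 3.3.

For $r=1$, the hypothesis says only that $\Phi_1$ is not a polynomial in $S$. Thus no moment of the capacity is a closed form, a quotient of closed forms, or an algebraic function of them. Taking $\Phi_i=K_{i+1}$ shows that $\mathbb E[K_2],\mathbb E[K_3],\dots$ are algebraically independent. Adjoining finitely many new special functions of $(m,n)$ therefore cannot produce formulas for all of them.

Over the Hilbert-Schmidt ensemble, Proposition 1 and [11] give the equivalence

$$
\mathbb E[\Phi]\text{ has a closed form}\quad\Longleftrightarrow\quad\Phi\text{ is a polynomial in }S.
$$

Over the Bures-Hall ensemble we prove the forward implication. The reverse implication holds up to degree three by [18, 19, 21], and we do not address it in higher degrees.

### 2.2 Canonical form and cancellation criterion

Let $\boldsymbol\alpha$ be a finite list of parameters independent of $m$. A *shift* is an affine function of $\boldsymbol\alpha$ with rational coefficients. We consider sequences in $m$ whose values are meromorphic in $\boldsymbol\alpha$. **Two sequences are identified when they agree for all sufficiently large $m$.**

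A *linear closed form* is a polynomial over $\mathbb C(m,\boldsymbol\alpha)$ in functions $\psi_j(qm+b)$, where $q\ge0$ is an integer and $b$ is a shift.

Call $\ell$ *admissible* if $\ell=k+qm+b$ with an integer $q\ge0$, or $\ell=-k+qm+b$ with an integer $q\ge1$. An *anomaly* is any sum with finite terms of the form

$$
\sum_{k=1}^m R(k,m)\,\psi_{j_1}(\ell_1)\cdots\psi_{j_r}(\ell_r). \tag{2}
$$

Here the $\ell_i$ are admissible, and $R$ is a polynomial in $k,m,\boldsymbol\alpha$ divided by a product of admissible forms. This covers all eighteen families of [21] at all their parameter values, including those depending on $m$.

A *letter* is a pair $(b,j)$, where $b$ is a shift with constant term in $[0,1)$ and $j\ge1$ is an integer. To a word $w=(b_1,j_1)\cdots(b_r,j_r)$ we attach

$$
Z_w(m)=\sum_{m\ge k_1>\dots>k_r\ge1}\ \prod_{i=1}^r\frac1{(k_i+b_i)^{j_i}},\qquad Z_\emptyset=1.
$$

Fix a total order on the letters. A word is *Lyndon* if it is lexicographically strictly smaller than all its nontrivial rotations. The *basic anomalies* are the $Z_w$ with $w$ a Lyndon word of length at least two.

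**Proposition 2.** *Every anomaly is a polynomial in the basic anomalies with linear closed forms as coefficients. The basic anomalies are algebraically independent over linear closed forms.*

We call this unique polynomial the *canonical form*. The proof constructs it by finitely many re-summations. A polynomial expression in anomalies equals a linear closed form exactly when no basic anomaly survives in its canonical form. Hence every algebraic relation among anomalies can be derived by this procedure.

For the sums of [21] this has the following consequence. We write $\equiv$ for equality modulo linear closed forms.

**Corollary 1.** *Let $b,c$ range over shifts with constant term in $[0,1)$. Take all $\Omega_4^{(b,c)}$ with $b\ne c$, all $\Omega_5^{(b,c)}$, and one $\Omega_6^{(b,c)}$ for each unordered pair $b\ne c$. These sums are algebraically independent over linear closed forms. The fourth family is redundant: for $b\ne0$,*

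$$
\Omega_{10}^{(m+b)}\equiv\Omega_4^{(b,0)}-2\big(\psi_0(m+b+1)+\psi_0(b)\big)\Omega_6^{(b,0)}. \tag{3}
$$

Thus, when $a-m$, $b$ and $c$ do not depend on $m$, identity (3) completes the reduction in [21].

Canonical forms also exist for the cumulants themselves. Define

$$
T_{k,p}=\sum_{i=1}^m x_i^k\ln^p x_i,\qquad k,p=0,1,2,\dots .
$$

**Proposition 3.** *Consider the unconstrained Bures-Hall ensemble with real parameter $\alpha>-1$.*

*(i) Every joint cumulant of the $T_{k,p}$ has a canonical form. Its basic anomalies involve only the four shifts*

$$
0,\qquad \alpha,\qquad \alpha+\tfrac12,\qquad 2\alpha. \tag{4}
$$

*(ii) The canonical form of the joint cumulant $\kappa(T_{1,p_1},\dots,T_{1,p_l})$ contains a basic anomaly whenever some $p_i\ge2$.*

The cumulant computed in [21] is $\kappa(T_{1,1},T_{1,1},T_{1,1})$. Part (ii) shows that raising any one of its logarithms to a higher power destroys the cancellation.

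## 3 Proofs of Main Results

### 3.1 Independence and re-summation of anomalies

Let $\mathbb F$ be the field of meromorphic functions of $\boldsymbol\alpha$, and put $\Delta X(m)=X(m+1)-X(m)$. We have

$$
\Delta Z_{(b,j)w}=\frac{Z_w}{(m+1+b)^j}, \tag{5}
$$

$$
\psi_j(m+b+1)=\psi_j(b+1)+(-1)^jj!\,Z_{(b,j+1)}(m). \tag{6}
$$

Ordering the indices in a product of two nested sums, and taking partial fractions where indices coincide, gives

$$
Z_uZ_v=\sum_{w\text{ a shuffle of }u,v}Z_w+\text{terms with shorter words}. \tag{7}
$$

Shuffles are counted with multiplicity, and all coefficients lie in $\mathbb C(\boldsymbol\alpha)$.

The next three lemmas are of a standard type. We prove them in the form needed here.

**Lemma 1.** *The $Z_w$ are linearly independent over $\mathbb F(m)$.*

*Proof.* Choose a nontrivial relation $\sum R_wZ_w=0$ with the smallest maximal word length $r$, and then with the fewest words of length $r$. Clearly $r\ge1$. Normalize one coefficient of length $r$ to be $1$.

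Applying $\Delta$ and (5) gives a smaller relation, which must be trivial. Hence the coefficients of length $r$ are constants $c_w\in\mathbb F$. Moreover, for every word $v$ of length $r-1$,

$$
\Delta R_v+\sum_{(b,j)}\frac{c_{(b,j)v}}{(m+1+b)^j}=0.
$$

In the partial fraction expansion of $\Delta R_v$, the coefficients of poles of order $j$ sum to zero over each class modulo $\mathbb Z$. Distinct shifts in letters belong to distinct classes. So every $c_{(b,j)v}$ vanishes, a contradiction. ∎

The *leading term* of a linear combination of the $Z_w$ is its part of maximal length, read as a noncommutative polynomial. We pair such polynomials by declaring the words orthonormal.

**Lemma 2.** *Let a commutative algebra over a field of characteristic zero have a basis $Z_w$ satisfying (7).*

*(a) It is freely generated by the $Z_w$ with $w$ Lyndon.*

*(b) Suppose some elements have leading terms of length at least two that are linearly independent as functionals on Lie polynomials. Then these elements, together with all $Z_w$ of length one, are algebraically independent.*

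*Proof.* The associated graded algebra for word length is the shuffle algebra. By Radford's theorem it is freely generated by the Lyndon words [16]. Induction on length gives (a).

Lie polynomials are orthogonal to shuffle products of nonempty words [16]. The leading terms in (b), together with the letters, are therefore linearly independent modulo products. They extend to a free homogeneous generating set of the shuffle algebra. Algebraic independence of the leading terms implies that of the elements. ∎

Let $B$ be a set of shifts with constant terms in $[0,1)$, and let $\mathcal R$ be a ring with $\mathbb C(\boldsymbol\alpha)\subset\mathcal R\subset\mathbb F$. Put

$$
\Lambda=\mathcal R\big[m,\ (m+b+i)^{-1}:b\in B,\ i\in\mathbb Z\big].
$$

Let $\mathcal A$ be the $\Lambda$-span of the $Z_w$ whose shifts lie in $B$.

**Lemma 3.** *The space $\mathcal A$ is a ring stable under $m\mapsto m\pm1$. If a sequence $X$ takes values in $\mathcal R$ and $\Delta X\in\mathcal A$, then $X\in\mathcal A$.*

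*Proof.* The first assertion follows from (5) and (7). By partial fractions, every $R\in\Lambda$ can be written as

$$
R=\Delta g+\sum_{b,j}c_{b,j}(m+1+b)^{-j},\qquad g\in\Lambda,\quad c_{b,j}\in\mathcal R.
$$

Consequently

$$
RZ_w=\Delta\Big(gZ_w+\sum_{b,j}c_{b,j}Z_{(b,j)w}\Big)-g(m+1)\Delta Z_w.
$$

The last term involves a shorter word, so induction shows that $\Delta$ maps $\mathcal A$ onto itself. Thus $X$ differs from an element of $\mathcal A$ by a constant, and this constant lies in $\mathcal R$. ∎

*Proof of Proposition 2.* By (6) and the multiplication formula for polygamma functions, linear closed forms are polynomials over $\mathbb F(m)$ in the $Z_w$ of length one. Independence now follows from Lemmas 1 and 2(a).

For existence, let $B$ contain all shifts with constant term in $[0,1)$. Let $\mathcal R$ be generated over $\mathbb C(\boldsymbol\alpha)$ by polygamma functions of shifts. We show by induction on $r$ that (2) belongs to $\mathcal A$.

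By admissibility, a term at a fixed distance from either end of the range belongs to $\mathcal A$. We may therefore restrict the range to $k_0\le k\le m-k_0$, with a fixed $k_0$ as large as needed. This also avoids any singular terms created by integer translations of admissible forms.

Partial fractions in $k$ express (2) as a $\Lambda$-linear combination of sums

$$
G(m)=\sum_{k=k_0}^{m-k_0}(k+qm+b)^{-j}\Psi(k,m),\qquad q,j\in\mathbb Z,
$$

where $\Psi$ is the product of the $r$ polygamma factors. In $G(m+1)$, replace $k$ by $k-q$. This restores the rational factor and moves each endpoint by a bounded amount. Up to boundary terms in $\mathcal A$, and with a larger fixed $k_1$, we get

$$
\Delta G(m)=\sum_{k=k_1}^{m-k_1}(k+qm+b)^{-j}\big[\Psi(k-q,m+1)-\Psi(k,m)\big].
$$

Every polygamma argument has changed by a fixed integer. The bracket is thus a sum of products with fewer than $r$ polygamma factors and with admissible denominators. It vanishes if $r=0$.

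Hence $\Delta G\in\mathcal A$, and Lemma 3 gives $G\in\mathcal A$. Lemma 2(a), applied over $\mathbb C(\boldsymbol\alpha)$, and (6) now give the canonical form. ∎

*Proof of Corollary 1.* Write $X_b=(b,1)$ and $Y_b=(b,2)$. The leading terms of $\Omega_4^{(b,c)}$, $\Omega_5^{(b,c)}$ and $\Omega_6^{(b,c)}$ are

$$
2X_cX_bX_b,\qquad -X_cY_b,\qquad X_cX_b.
$$

They pair nontrivially with $[[X_c,X_b],X_b]$, $[X_c,Y_b]$ and $[X_c,X_b]$, respectively. Different sums in the stated list use different multisets of letters, so Lemma 2(b) applies. Identity (3) is proved in Appendix A. ∎

### 3.2 Recurrence of joint cumulants

In this subsection $\alpha$ is fixed as $m$ varies, and

$$
\nu=\alpha+\tfrac12,\qquad n=m+\nu,\qquad M=m+2\nu,\qquad d=\tfrac12mM.
$$

For a positive weight $w$ with exponential decay, set $\tau_0=1$ and

$$
\tau_m(t)=\frac1{m!}\int_{(0,\infty)^m}\prod_{i<j}\frac{(x_i-x_j)^2}{x_i+x_j}\prod_{i=1}^m w(x_i)e^{tx_i}\,dx_i.
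$$

For $m\ge1$ these integrals satisfy the B-Toda equation [6, Theorem 3.19 and Remark 3.20]

$$
\tau_m\tau_m''-(\tau_m')^2=\tau_{m-1}\tau_{m+1}'-\tau_{m+1}\tau_{m-1}'. \tag{8}
$$

Take $w(x)=x^\alpha e^{-x}\prod_{i=1}^l(1+\eta_ix^{s_i})$ and work modulo all $\eta_i^2$. For nonempty $I\subset\{1,\dots,l\}$, let $\kappa_I(m)$ be the joint cumulant of the statistics $\sum_jx_j^{s_i}$, $i\in I$. Put $\sigma_I=\sum_{i\in I}s_i$ and $\eta^I=\prod_{i\in I}\eta_i$. Rescaling the eigenvalues gives

$$
\ln\tau_m(t)=\text{const}-d\ln(1-t)+\sum_I\kappa_I(m)(1-t)^{-\sigma_I}\eta^I, \tag{9}
$$

where the constant is independent of $t$ and $\eta$.

Let $U_m=\sum_I\kappa_I(m)\eta^I$, and let $\Theta$ multiply $\eta^I$ by $\sigma_I$. Divide (8) by $\tau_m^2$, put $t=0$, and divide by the same equation at $\eta=0$. Since $d(m+1)-d(m-1)=2n$, we obtain

$$
1+\frac{\Theta(\Theta+1)U_m}{d}
=\Big(1+\frac{\Theta(U_{m+1}-U_{m-1})}{2n}\Big)e^{U_{m+1}-2U_m+U_{m-1}}. \tag{10}
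$$

Define

$$
\mathcal L_\sigma X=\Big(1+\frac\sigma{2n}\Big)X(m+1)-\Big(2+\frac{\sigma(\sigma+1)}d\Big)X(m)+\Big(1-\frac\sigma{2n}\Big)X(m-1).
$$

The coefficient of $\eta^I$ in (10) reads

$$
\mathcal L_{\sigma_I}\kappa_I=H_I. \tag{11}
$$

Here $H_I$ is a polynomial in the $s_i$, in $1/n$, and in the cumulants indexed by proper subsets of $I$ at $m-1$, $m$ and $m+1$.

In particular, $F(s)=\mathbb E\sum_i x_i^s$ satisfies $\mathcal L_sF=0$. Appendix A solves this recurrence:

$$
F(s)=d\,\frac{\Gamma(n+s-\frac12)}{\Gamma(n+\frac12)}\,
{}_4F_3\!\left(\begin{matrix}1-m,\ 1-M,\ 1-s,\ \frac{1-s}2\\ 2,\ \frac32-n-s,\ 1-n-\frac s2\end{matrix};1\right). \tag{12}
$$

From now on, take $B$ to be the set (4) and $\mathcal R=\mathbb C(\alpha)[\psi_j(\alpha+1):j\ge0]$.

**Lemma 4.** *Let $N\ge0$ be an integer. If $X$ takes values in $\mathcal R$ and $\mathcal L_NX\in\mathcal A$, then $X\in\mathcal A$.*

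*Proof.* Put $u=F(N)$, so that $\mathcal L_Nu=0$. For $N=0$ we have $u=m$. For $N\ge1$, the series (12) has at most $N$ terms. In both cases $u$ is a nonzero rational function belonging to $\Lambda$.

For sequences $Y,X$, write $[Y,X]=Y(m)X(m+1)-Y(m+1)X(m)$. Put

$$
W(m)=\frac{\Gamma(n+1-N/2)}{\Gamma(n+1+N/2)}.
$$

This is a unit of $\Lambda$, and $(2n+N)W(m)=(2n-N)W(m-1)$. Therefore

$$
Y\mathcal L_NX-X\mathcal L_NY
=\Big(1+\frac N{2n}\Big)W(m)\left(\frac{[Y,X]}{W}(m)-\frac{[Y,X]}{W}(m-1)\right). \tag{13}
$$

We first construct $v\in\mathcal A$ with $[u,v]=W$. This amounts to summing

$$
R(m)=\frac{W(m)}{u(m)u(m+1)}.
$$

We must show that the zeros of $u$ introduce no new shifts. We use local power series solutions, as in [9].

Work over the algebraic closure of $\mathbb C(\alpha)$. Call a class $\zeta+\mathbb Z$ *ordinary* if it differs from $-b+\mathbb Z$ for every $b\in B$. On an ordinary class, the coefficients of $\mathcal L_N$ are regular and the two outer coefficients do not vanish.

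Choose $\zeta$ in such a class with $u(\zeta)\ne0$. Solve the recurrence in both directions at the points $m=\zeta+j+t$, starting from

$$
v_0(t)=0,\qquad v_1(t)=W(\zeta+t)/u(\zeta+t).
$$

Every $v_j(t)$ is a power series in $t$, and (13) gives

$$
R(\zeta+j+t)=\frac{v_{j+1}(t)}{u(\zeta+j+1+t)}-\frac{v_j(t)}{u(\zeta+j+t)}.
$$

Let $g(m)$ be the sum of the principal parts of $v_j/u$ at the points $\zeta+j$, over all $j$ and all ordinary classes. Only the finitely many zeros of $u$ contribute. Both $ug$ and $R-\Delta g$ are regular on every ordinary class.

Among proper rational functions with poles only in ordinary classes, $g$ is uniquely determined by this regularity of $R-\Delta g$. It is therefore invariant under conjugation over $\mathbb C(\alpha)$, and has coefficients in that field. Thus $ug$ and $R-\Delta g$ lie in $\Lambda$.

By the proof of Lemma 3, $R-\Delta g=\Delta G$ for some $G\in\mathcal A$. Then $v=ug+uG$ belongs to $\mathcal A$ and satisfies $[u,v]=W$. Equation (13) gives $\mathcal L_Nv=0$.

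Now apply (13) with $Y=u$ and with $Y=v$. Lemma 3 shows that $[u,X]/W$ and $[v,X]/W$ belong to $\mathcal A$. So does

$$
X=\frac{v\,[u,X]-u\,[v,X]}{W}.\qquad ∎
$$

*Proof of Proposition 3(i).* The cumulant $X=\kappa(T_{k_1,p_1},\dots,T_{k_l,p_l})$ is obtained by applying $\prod_i\partial_{s_i}^{p_i}$ to $\kappa_{\{1,\dots,l\}}$ at $s_i=k_i$. We prove that $X\in\mathcal A$, and that $X(m)\in\mathcal R$ for every $m\ge0$. The induction is first on $l$ and then on $\sum_ip_i$.

Put $N=\sum_ik_i$. Differentiating (11) expresses $\mathcal L_NX$ as a polynomial in $1/n$, $1/d$ and cumulants covered by the induction hypothesis. Hence $\mathcal L_NX\in\mathcal A$.

Also $X(0)=0$. We have $X(1)\in\mathcal R$, since $\mathbb E[x^s]=\Gamma(\alpha+1+s)/\Gamma(\alpha+1)$ when $m=1$. The recurrence then gives $X(m)\in\mathcal R$ for every $m$. Lemma 4 completes the induction, and Lemma 2(a) gives the canonical form. ∎

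### 3.3 Non-cancellation of anomalies

We prove Proposition 1 by comparing large-dimensional expansions. Closed forms produce only logarithms of the dimension ratio, whereas each further modular moment produces a new polylogarithmic function.

The Hilbert-Schmidt counterpart of (12) is

$$
\mathbb E\sum_i x_i^s=d\,\frac{\Gamma(n+s)}{\Gamma(n+1)}\,
{}_3F_2\!\left(\begin{matrix}1-m,\ 1-s,\ -s\\2,\ 1-n-s\end{matrix};1\right); \tag{14}
$$

see [7] and Appendix A. Put $z=m/n$ and use the following notation.

| Ensemble | $\beta$ | $y$ | $g(\varepsilon)=\sum_pg_p\varepsilon^p$ |
|---|---|---|---|
| Bures-Hall | $1/2$ | $z(2-z)$ | ${}_2F_1(-\varepsilon,-\varepsilon/2;2;y)$ |
| Hilbert-Schmidt | $1$ | $z$ | ${}_2F_1(-\varepsilon,-1-\varepsilon;2;y)$ |

In both cases $d=\beta yn^2$. For an indeterminate $L$, define

$$
\mu_p(z,L)=(-\partial_\varepsilon)^p\Big[e^{-\varepsilon(L+\ln(\beta y))}g(\varepsilon)\Big]_{\varepsilon=0}. \tag{15}
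$$

**Lemma 5.** *Fix a rational $z\in(0,\frac12)$ and a polynomial $\Phi$. As $n\to\infty$ with $m=zn$,*

$$
\mathbb E[\Phi(K_1,K_2,\dots)]=\Phi\big(\mu_1(z,\ln n),\mu_2(z,\ln n),\dots\big)+O(n^{-1/3}).
$$

*Proof.* Let $s=1+\varepsilon$ with complex $|\varepsilon|\le\frac14$. The $j$-th term of the series in (12) or (14) is the $j$-th hypergeometric term of $g$, with $y^j$ replaced by $y_1\cdots y_j$. The factors are, respectively,

$$
y_i=\frac{(m-i)(M-i)}{(n+s-\frac12-i)(n+\frac s2-i)},\qquad y_i=\frac{m-i}{n+s-i}.
$$

Note that $(m-i)(M-i)=(n-i)^2-\nu^2$. For $1\le i\le m$ we thus have $|y_i|\le y<1$ and $y_i-y=O(i/n)$. It follows that

$$
y_1\cdots y_j-y^j=O(j^2y^{j-1}/n),\qquad j\le m.
$$

The remaining hypergeometric coefficients grow at most polynomially in $j$. Each series therefore equals $g(\varepsilon)+O(1/n)$, uniformly in $\varepsilon$.

Independence of the trace and Stirling's formula give

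$$
\mathbb E\operatorname{tr}\rho^{1+\varepsilon}
=\frac{\Gamma(d)}{\Gamma(d+1+\varepsilon)}\,\mathbb E\sum_ix_i^{1+\varepsilon}
=\Big(\frac nd\Big)^{\varepsilon}\big(g(\varepsilon)+O(1/n)\big).
$$

Cauchy's estimates, applied to the last factor, yield

$$
\mathbb E[K_p]=\mu_p(z,\ln n)+O(\ln^pn/n).
$$

It remains to control fluctuations. Separating the eigenvalues at $m^{-2}$ gives the deterministic bound $K_p=O(\ln^pn)$.

Write the unconstrained density as $e^{-V}$ on the convex cone $x_1>\dots>x_m>0$. The Vandermonde factor contributes a convex function to $V$, and

$$
\frac{(\xi_i+\xi_j)^2}{(x_i+x_j)^2}\le\frac{\xi_i^2}{x_i^2}+\frac{\xi_j^2}{x_j^2}.
$$

Hence $\nabla^2V\ge(\alpha-m+1)\operatorname{diag}(x_i^{-2})$ in both ensembles. Since $z<\frac12$, the factor $\alpha-m+1$ is positive and of order $n$.

The Brascamp-Lieb inequality [5] states that $\operatorname{Var}G\le\mathbb E\langle(\nabla^2V)^{-1}\nabla G,\nabla G\rangle$ when $\nabla^2V$ is positive definite on a convex domain. Differentiating $K_p(x/\theta)$ gives

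$$
\sum_i|x_i\partial_{x_i}K_p|\le2(K_p+pK_{p-1}),\qquad K_0=1.
$$

Thus $\operatorname{Var}K_p=O(\ln^{2p}n/n)$. On the range of the $K_p$, the derivatives of $\Phi$ are bounded by a power of $\ln n$. The lemma follows. ∎

Let $\mathcal E$ be a field generated over $\mathbb C(z)$ by $L$, $\ln y$, $\ln(1-y)$, and finitely many logarithms of polynomials in $z$ that are positive on $(0,1)$.

**Lemma 6.** *We have $\mu_1\in\mathcal E$, and $\mu_2,\mu_3,\dots$ are algebraically independent over $\mathcal E$.*

*Proof.* We have $g_0=1$, and $g_1$ equals $0$ or $y/2$. By (15), it suffices to prove the independence of $g_2,g_3,\dots$.

Consider the span of the forms $dz/(z-\zeta)$, where $\zeta$ runs through the zeros of the polynomials under the logarithms. Choose a basis beginning with

$$
\omega_0=\frac{dy}y,\qquad \omega_1=\frac{dy}{1-y}.
$$

Iterated integrals of the basis forms, from a fixed point of $(0,1)$, multiply by the shuffle rule. They are linearly independent over $\mathbb C(z)$ [8]; the proof of Lemma 1 applies with differentiation in place of $\Delta$. We may therefore use Lemma 2. The logarithms in $\mathcal E$ have length one.

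Put $a=-\varepsilon$, $b=-\beta\varepsilon$, $f={}_2F_1(a,b;1;y)$ and $\tilde f=\varepsilon^{-1}y\,\partial_yf$. The hypergeometric equation becomes

$$
df=\varepsilon\tilde f\,\omega_0,\qquad d\tilde f=\varepsilon\big(\beta f-(1+\beta)\tilde f\big)\omega_1,
$$

with $(f,\tilde f)=(1,0)$ at $\varepsilon=0$. The coefficients $f_p,\tilde f_p$ of $\varepsilon^p$ thus have length at most $p$.

Write words with the outermost integration first. Every word of length $p$ in $f_p$ begins with $\omega_0$. For $p\ge2$, the coefficient of $\omega_0\omega_1^{p-1}$ is

$$
\beta(-1-\beta)^{p-2}\ne0. \tag{16}
$$

In the degree-$p$ Lie polynomial $[\cdots[[\omega_0,\omega_1],\omega_1],\dots,\omega_1]$, this is the only word beginning with $\omega_0$. The pairing of the leading term of $f_p$ with that Lie polynomial is therefore (16).

Finally, let $h={}_2F_1(a,b;2;y)$. Gauss's contiguous relations give

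$$
h=\frac{(1-a-b)f+\varepsilon(1-y)\tilde f/y}{(1-a)(1-b)},
$$

$$
{}_2F_1(a,b-1;2;y)=h+\frac{(1-y)(f-h)-ayh}{2-b}.
$$

These are the functions $g$ of the two ensembles. In both cases $g_p-f_p$ has length less than $p$. The leading terms of the $g_p$, $p\ge2$, thus have distinct lengths, and each pairs nontrivially with a Lie polynomial. Lemma 2(b) applies. Adjoining the indeterminate $L$ preserves the independence. ∎

**Lemma 7.** *Let $Q$ be a closed form whose rational coefficients are polynomials. For $0<z<1$ it has an asymptotic expansion*

$$
Q(zn,n)\sim\sum_{e\le e_0}n^e q_e(z,\ln n),
$$

*over integers $e$. The $q_e(z,L)$ are polynomial in $L$, analytic in $z$, and belong to one field $\mathcal E$ as above. If $Q\ne0$, then some $q_e$ is not identically zero.*

*Proof.* The expansion follows from Stirling's series.

For the last assertion we use a standard theorem on multisummability [4]. Call a function a $k$-sum if it is holomorphic near infinity in a sector about the positive axis of opening greater than $\pi/k$, and has a Gevrey expansion of order $1/k$ there. The theorem implies that, in the algebra generated by $k$-sums with $k=1,2,\dots$, a function with zero asymptotic series is zero.

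The functions $\psi_0(w)-\ln w$ and $\psi_j(w)$, $j\ge1$, have Gevrey expansions of order one in $|\arg w|\le\pi-\delta$. For fixed $z$, the polynomial $P(zn,n)$ has degree $k=\deg P$ and a positive leading coefficient. Hence $\psi_j(P(zn,n))$ is a $k$-sum, after subtracting $k\ln n$ when $j=0$.

After division by a power of $n$, the function $Q(zn,n)$ is thus a polynomial in $\ln n$ with coefficients in this algebra. If every $q_e$ vanishes, then $Q$ vanishes on every ray with $0<z<1$. It then vanishes identically. ∎

*Proof of Proposition 1.* Suppose that

$$
\sum_JQ_J(m,n)\prod_{i=1}^r\mathbb E[\Phi_i]^{J_i}=0 \tag{17}
$$

is a nontrivial relation. Multiply by the square of a common denominator of the rational coefficients. Then Lemma 7 applies to each $Q_J$, and (17) also holds at the zeros of that denominator.

Let $e$ be the largest exponent for which some expansion coefficient $q_{J,e}$ is nonzero. Fix a rational $z\in(0,\frac12)$ and divide (17) by $n^e$. By Lemma 5,

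$$
\sum_Jq_{J,e}(z,L)\prod_{i=1}^r\Phi_i\big(\mu_1(z,L),\mu_2(z,L),\dots\big)^{J_i} \tag{18}
$$

tends to zero along $L=\ln n$. As a polynomial in $L$, it must vanish identically. By continuity and analyticity this holds for every $z\in(0,1)$. Thus (18) is a nontrivial algebraic relation over $\mathcal E$ among the $\Phi_i(\mu_1,\mu_2,\dots)$.

On the other hand, the hypothesis and the Jacobian criterion show that the matrix $(\partial\Phi_i/\partial K_p)_{p\ge2}$ has rank $r$. Its rank is unchanged by the substitution $K_1=\mu_1$, because $\mu_1$ is transcendental over $\mathbb C$. By Lemma 6, the $\Phi_i(\mu_1,\mu_2,\dots)$ are therefore algebraically independent over $\mathcal E$. This is a contradiction. ∎

*Proof of Proposition 3(ii).* Lemmas 1 and 2, applied in the variable $\alpha$, show that the $\psi_j(\alpha+1)$ are algebraically independent over $\mathbb C(\alpha)$. For $t\in\mathbb C$, the substitution

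$$
\psi_0(\alpha+1)\longmapsto\psi_0(\alpha+1)+t \tag{19}
$$

therefore defines an automorphism of $\mathcal R$. It fixes every $Z_w(m)$, since these are rational in $\alpha$. In particular, it preserves the absence of basic anomalies.

The substitution multiplies the Taylor series of $\kappa_I$ at $s_i=1$ by $e^{t(\sigma_I-|I|)}$. For $m=1$, this follows from the moments $\Gamma(\alpha+1+\sigma_I)/\Gamma(\alpha+1)$. It extends to all $m$ because (10) determines $U_{m+1}$ and is invariant under $\eta_i\mapsto e^{t(s_i-1)}\eta_i$.

Write $\kappa(\mathbf p)=\kappa(T_{1,p_1},\dots,T_{1,p_l})$ and $|\mathbf p|=\sum_ip_i$. Suppose that $\kappa(\mathbf p)$ contains no basic anomaly. Applying (19) and extracting the coefficient of $t^{|\mathbf p|-2}$ shows that

$$
\sum_i\binom{p_i}2\kappa(2\mathbf e_i)+\sum_{i<j}p_ip_j\,\kappa(\mathbf e_i+\mathbf e_j) \tag{20}
$$

is a closed form, where $\mathbf e_i$ are the unit vectors.

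By (9), inserting $r$ copies of the trace $T_{1,0}$ multiplies $\kappa_I$ by the Pochhammer symbol $(\sigma_I)_r$. The mean and variance of $T_{1,1}$ are closed forms [18, 19]. It follows that every $\kappa(\mathbf e_i+\mathbf e_j)$ is a closed form, while

$$
\kappa(2\mathbf e_i)=\partial_s^2\big[(s)_{l-1}F(s)\big]_{s=1}=(l-1)!\,F''(1)+\text{a closed form}.
$$

Some $p_i$ is at least two, so (20) makes $F''(1)$ a closed form. The same is then true of

$$
\mathbb E[K_2]=\partial_s^2\left[\frac{\Gamma(d)F(s)}{\Gamma(d+s)}\right]_{s=1},
$$

contrary to Proposition 1. ∎

## Appendix A Summation Identities

We write $(x)_s=\Gamma(x+s)/\Gamma(x)$.

**Spectral moments.** Put $\phi_j=(\nu-n)_j(\nu+n)_j=(-m)_j(M)_j$. This is even in $n$, and

$$
\phi_j(n+1)-\phi_j(n)=-j(2n+1)(\nu-n)_{j-1}(\nu+n+1)_{j-1}.
$$

Using this identity at $n$ and $-n$ gives

$$
\frac d2\mathcal L_s\phi_j=(j+s)\Big(j-\frac{s+1}2\Big)\phi_j-j(j-1)\Big(\nu+j-1+\frac s2\Big)\Big(\nu+j-\frac12\Big)\phi_{j-1}.
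$$

Solving the resulting two-term recurrence for the coefficients of $\sum_{j\ge1}c_j\phi_j$ shows that $\mathcal L_s$ annihilates

$$
d\,\frac{\Gamma(\nu+s+\frac12)}{\Gamma(\nu+\frac32)}\,
{}_4F_3\!\left(\begin{matrix}1-m,\ \frac{1-s}2,\ 1+s,\ 1+M\\2,\ \nu+1+\frac s2,\ \nu+\frac32\end{matrix};1\right). \tag{A.1}
$$

This sequence vanishes at $m=0$ and equals $(\alpha+1)_s$ at $m=1$. It is therefore $F(s)$.

Whipple's transformation [3, §7.2] states that, for an integer $N\ge0$ and $a+b+c-N+1=u+v+w$,

$$
{}_4F_3\!\left(\begin{matrix}-N,a,b,c\\u,v,w\end{matrix};1\right)
=\frac{(v-a)_N(w-a)_N}{(v)_N(w)_N}\,
{}_4F_3\!\left(\begin{matrix}-N,\ a,\ u-b,\ u-c\\u,\ a-v-N+1,\ a-w-N+1\end{matrix};1\right).
$$

Applying it to (A.1), with the parameters in the displayed order, gives (12).

For the Hilbert-Schmidt ensemble, the moment formula of [7] is

$$
\mathbb E\sum_ix_i^s=mn\,\frac{\Gamma(\alpha+1+s)}{\Gamma(\alpha+2)}\,
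{}_3F_2\!\left(\begin{matrix}1-m,\ 1-s,\ 2+s\\2,\ \alpha+2\end{matrix};1\right).
$$

The limit $c,w\to\infty$ of Whipple's transformation turns this into (14).

**Proof of (3).** Put $a=m+b$, $t_k=(k+b)_s$ and $G_m=\sum_{k=1}^mt_k/(m+1-k)$. Since $(k+b)t_{k+1}=(k+b+s)t_k$, we have

$$
at_{k+1}-(a+s)t_k=(m-k)(t_{k+1}-t_k).
$$

Consequently $aG_m-(a+s)G_{m-1}=bt_1/m+t_m$. Dividing by $(a)_{s+1}$ and summing over $m$ gives

$$
\begin{aligned}
\sum_{k=1}^m\frac{(a+1-k)_s}{k\,(a+1)_s}
={}&\sum_{k=1}^m\frac{(b+1)_s}{k\,(b+k+1)_s}-\frac1s\left(1-\frac{(b+1)_s}{(a+1)_s}\right)\\
&+\psi_0(a+1+s)-\psi_0(b+1+s).
\end{aligned} \tag{A.2}
$$

Differentiating once at $s=0$, and then also in $b$, recovers the relations

$$
\sum_{k=1}^m\frac{\psi_0(a+1-k)}k\equiv-\Omega_6^{(b,0)},\qquad
\sum_{k=1}^m\frac{\psi_1(a+1-k)}k\equiv-\Omega_5^{(b,0)}
$$

listed in [21]. Next differentiate (A.2) twice at $s=0$. Use these two relations together with

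$$
\sum_{k=1}^m\frac{\psi_0(k+b)}{k(k+b)}\equiv\frac1b\,\Omega_6^{(b,0)}.
$$

The result is

$$
\Omega_{10}^{(a)}+2\psi_0(a+1)\Omega_6^{(b,0)}-\Omega_5^{(b,0)}
\equiv\Omega_4^{(b,0)}-2\psi_0(b)\Omega_6^{(b,0)}-\Omega_5^{(b,0)},
$$

which is (3).
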